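# Noise Amplification in Distributed Parameter Learning under Partial Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost, under worst-case bounded noise, when $N$ partially excited estimators cooperate by exchanging parameter estimates. The loss is measured against centralized fusion of the local least squares estimates. For the protocol of Cao, Wang, Guay, Wang, Duan and Polycarpou, it lies between $\sqrt{C}/10$ and $4\sqrt{C}$ on every strongly connected digraph and for all gains, where $C$ is the largest commute time of the symmetrized random walk. On unit-weight digraphs of in-degree at most two, the loss can reach order $2^{N/2}$. This order is unavoidable for all locally designed protocols, linear or not, that exchange only estimates, converge on constant data, have no spurious steady states, and respond in steady state symmetrically to neighbors and equivariantly to shifts and scalings. Two unknown parameters and three jointly well-conditioned sensors suffice. The existing protocol is therefore minimax optimal in this class up to an absolute constant. In contrast, a nonlinear protocol that transmits one additional scalar has loss at most $3$ on every strongly connected digraph, without knowing the noise level, provided that a ratio of two gains is at least $3C$.

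## I. Introduction

Distributed parameter learning allows a sensor network to identify a model that no single sensor can identify. Each node processes its own measurements and corrects its estimate with those of its neighbors. Convergence under collective excitation conditions is well understood, in both stochastic and deterministic settings [2], [3].

The authors in [1] studied this problem under partial persistent excitation (PPE). Each node solves a least squares problem in the subspace that its regressor excites, and runs consensus in the orthogonal complement. The design is local, only estimates are transmitted, and the graph may be directed and unbalanced. Under bounded noise, the error tracks a bounded reference trajectory. The size of that trajectory was not estimated, so it remained unclear whether optimal local estimates yield an accurate network estimate.

Several earlier results bear on this question. For constant regressors, the protocol reduces to the projection consensus method for linear equations [4], [5]. For inconsistent equations, the authors in [5] analyzed that method on complete graphs, and a high-gain alternative on undirected and balanced graphs. The noise floor of independently sampled projections was found in [6]. Upper bounds on the disturbance gains of consensus + innovations estimators over undirected graphs were given in [7]. Hitting times were shown in [8] to govern the disagreement of reversible consensus under white noise. None of these works determines the worst-case noise gain of the protocol on a general digraph.

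Known limitations of whole classes of algorithms concern other quantities. They include the convergence time of smooth averaging rules [9], the functions computable in anonymous broadcast networks [10], and the complexity of optimization over digraphs with skewed Perron vectors [11], [12]. Imbalance is commonly corrected by transmitting further vectors, such as estimates of the Perron vector (see [13] for a recent noise-robust method). This is the kind of communication that [1] avoids.

This paper makes three contributions.

1. The loss of the protocol in [1] is determined on every strongly connected weighted digraph, within a factor of 40. The upper bound covers all dimensions, all PPE regressors and time-varying noise.
2. No protocol in the class of Definition 2 improves the worst-case order $2^{N/2}$ on unit-weight digraphs of in-degree at most two. The class allows nonlinear dynamics of any order, and gains that depend arbitrarily on $N$, the node label and the local regressor. For linear steady-state maps and a fixed in-degree bound $d$, the optimal order is $d^{N/2}$.
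3. One additional transmitted scalar, with a sufficiently large gain ratio, reduces the loss to at most $3$ and preserves exponential convergence in the noise-free case.

The chain with an exponentially skewed Perron vector used in 2) is classical. Skewness alone does not prove the result, because a designer may use exponentially different gains and oblique correction directions. The main step is to show that every such design fails on some triple of regressors. The algorithm in 3) combines the dead zone of adaptive control [16] with the epigraph variable of distributed min-max optimization [14]. The use of epigraph variables against imbalance is due to [15], and distributed estimation with known noise bounds is treated in [17].

Section II fixes the setting. Sections III–V present the three results, and Section VI evaluates them on examples. Section VII concludes, and Section VIII contains the proofs.

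### Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\mathbf 1$ the vector of ones. For a family of vectors $x=(x_1,\dots,x_N)$, let $\|x\|_\infty=\max_i\|x_i\|$. An $N\times N$ matrix $L$ acts on such families by $(Lx)_i=\sum_jL_{ij}x_j$. Inequalities between vectors are entrywise. The angle between two lines through the origin is taken in $[0,\pi/2]$; it satisfies the triangle inequality.

## II. Preliminaries

### A. Problem Formulation

Node $i\in\{1,\dots,N\}$, where $N\ge2$, measures
$$z_i(t)=\phi_i^\top(t)\theta+\varepsilon_i(t).$$
Here $\theta\in\mathbb R^n$ is constant, $\phi_i$ is smooth and bounded, and $\varepsilon_i$ is continuous and bounded.

**Definition 1 (Complementary PPE [1]).** The regressors satisfy the complementary PPE condition if there are positive reals $T,k_{ia},k_{ib}$ and orthogonal projections $\Phi_i$, possibly zero, such that $\sum_i\Phi_i>0$ and
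$$k_{ia}\Phi_i\le\int_t^{t+T}\phi_i\phi_i^\top\,\mathrm d\tau\le k_{ib}\Phi_i,\qquad\forall t\ge0 .$$

An *instance* is a choice of $n$, $\theta$, noises, and regressors satisfying this condition. Let $\theta_i^*(t)$ minimize the local cost
$$\int_0^t\mathrm e^{-\beta_i(t-\tau)}\big(z_i(\tau)-\phi_i^\top(\tau)\vartheta\big)^2\mathrm d\tau+\alpha_i\mathrm e^{-\beta_it}\|\vartheta-\hat\theta_{i0}\|^2$$
over $\vartheta$, where $\alpha_i,\beta_i>0$. The local stage of [1] computes approximations $P_i(t)$ of $\Phi_i$ and $\hat\theta_{id}(t)$ of $\Phi_i\theta_i^*(t)$. With edge weights $a_{ij}$ and gains $\eta_{id},\eta_{iu}>0$, its cooperative stage is
$$
\begin{aligned}
\dot{\hat\theta}_{iu}&=-\eta_{id}P_i\hat\theta_{iu}-\eta_{iu}(I-P_i)\sum\nolimits_ja_{ij}(\hat\theta_i-\hat\theta_j),\\
\hat\theta_i&=P_i\hat\theta_{id}+(I-P_i)\hat\theta_{iu}.
\end{aligned}\tag{1}
$$

Let $e_i=\Phi_i(\theta_i^*-\theta)$. Define the local and network error levels
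$$\bar e=\limsup_{t\to\infty}\|e(t)\|_\infty,\qquad E=\limsup_{t\to\infty}\max_i\|\hat\theta_i(t)-\theta\| .$$
The conditioning of the instance is the least constant $\kappa\ge1$ such that
$$\|v\|\le\kappa\max_j\|\Phi_jv\|,\qquad\forall v\in\mathbb R^n.\tag{2}$$

An instance is *static* if all regressors and noises are constant, and each node is either a *sensor*, with $\|\phi_i\|=1$, or a *relay*, with $\phi_i=0$ and $\varepsilon_i=0$. In that case $e_i\to\varepsilon_i\phi_i$, so $\bar e=\max_i|\varepsilon_i|$. If $n=2$ and two regressors span lines at angle $\omega>0$, their constraints $|\phi_i^\top v|\le1$ define a rhombus. Its farthest vertex gives
$$\kappa\le1/\sin(\omega/2).\tag{3}$$

The number $\kappa\bar e$ is the centralized benchmark. A fusion center that minimizes $\max_i\|\Phi_i(\vartheta-\theta_i^*)\|$ has asymptotic error at most $2\kappa\bar e$, by (2). Conversely, take static regressors and $v$ with $\|v\|=\kappa$ and $\max_i|\phi_i^\top v|=1$. Zero data are compatible with both $\theta=v$ and $\theta=-v$ under noise bounded by one, so no estimator can guarantee an error below $\kappa$.

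The **loss** of a protocol on a graph is the supremum of $E/(\kappa\bar e)$ over instances with $\bar e>0$.

**Problem 1.** Determine the loss of (1), and how far a local redesign can reduce it.

### B. Directed Communication Graph

The graph is fixed, strongly connected and has no self loops. The weight $a_{ij}$ is positive when $i$ *listens to* $j$, and zero otherwise. Put
$$w_{ij}=\frac{a_{ij}}{\sum_ka_{ik}},\qquad L=I-[w_{ij}],$$
and let $\xi>0$ satisfy $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$. Define
$$D(x)=\frac12\sum_{i,j}\xi_iw_{ij}\|x_i-x_j\|^2,\qquad C=\max_{i,j}\ \max_{f\in\mathbb R^N,\ D(f)>0}\frac{(f_i-f_j)^2}{D(f)}.$$
Thus $C$ is the largest effective resistance for the conductances $(\xi_iw_{ij}+\xi_jw_{ji})/2$. Equivalently, it is the largest commute time of the symmetrized random walk [18].

### C. Supporting Lemmas

The first lemma collects the facts taken from [1].

**Lemma 1** ([1, Theorems 1–3 and their proofs]). *For every instance, the following hold.*

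1. *$0\le P_i\le I$, and both $P_i-\Phi_i$ and $\hat\theta_{id}-\Phi_i\theta_i^*$ decay exponentially.*
2. *Each $e_i$ is bounded, and decays exponentially if $\varepsilon_i\equiv0$.*
3. *Under (1), $\hat\theta_i-\theta-x_i$ decays exponentially, where*
$$x_i=e_i+v_i,\qquad\dot v_i=-\lambda_i(I-\Phi_i)(Lx)_i,\qquad v_i\in\operatorname{Ker}\Phi_i,\tag{4}$$
*with $v_i(0)=0$ and $\lambda_i=\eta_{iu}\sum_ka_{ik}$.*

**Lemma 2.** *Let $x$ be a family of vectors, and let $m_i=\|x_i\|^2$.*

- *(a) $\sum_i\xi_ix_i^\top(Lx)_i=D(x)$ and $2x_i^\top(Lx)_i\ge(Lm)_i$.*
- *(b) $\|x_i-x_j\|^2\le CD(x)$ and $C\ge1/\xi_i$ for all $i,j$. In particular, $C\ge N$.*
- *(c) If $g\in\mathbb R^N$, $\min_ig_i=0$ and $Lg\le\mathbf 1$, then $\max_ig_i\le C$.*
- *(d) $\|\mathrm e^{-tL}m\|_\infty\le\xi^\top m+\sqrt{C/(8t)}\,\|m\|_\infty$ for all $t>0$.*
- *(e) For unit weights and in-degrees at most $d$, where $d\ge2$, one has $C\le64d^{N-1}$.*

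The proof is in Section VIII-A.

## III. Noise Amplification on an Arbitrary Graph

This section shows that a single graph parameter determines the loss of (1) up to absolute constants.

**Theorem 1.** *Consider protocol (1) on any strongly connected weighted digraph, with any positive gains.*

1. *Every instance satisfies $E\le4\kappa\sqrt C\,\bar e$.*
2. *There is a static instance with $n=2$, no relays, $\kappa\le2$ and $\bar e=1$ such that $E\ge\sqrt C/5$. It does not depend on the gains.*

*Hence the loss lies between $\sqrt C/10$ and $4\sqrt C$.*

The proof is in Section VIII-B.

**Remark 1.** Larger gains accelerate convergence to the reference trajectory [1, Theorem 3], but they cannot change the order of the loss. Edge weights can change it. Even so, $C\ge N$ implies that no graph and no weights give a loss below $\sqrt N/10$.

## IV. A Lower Bound for Locally Designed Protocols

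Protocol (1) trusts each local estimate completely in its excited subspace. One may hope to reduce the loss through weaker corrections, other correction directions, or richer node dynamics. This section gives a class of designs within which none of these changes improves the worst-case order.

### A. Define the Class of Protocols

Let $\mathbb G(N,d)$, with $d\ge2$, be the set of strongly connected unit-weight digraphs on $\{1,\dots,N\}$ whose in-degrees are at most $d$. The next definition constrains a protocol only through its limiting behavior on static data with $n=2$.

**Definition 2 (Local Protocol).** A protocol for $\mathbb G(N,d)$ is *local* if nodes transmit only their estimates and the following conditions hold.

**(A1)** If node $i$ has constant data $(\phi,z)$ and the estimates it receives converge to $y_1,\dots,y_q$, then its estimate converges to a value $T_{i,\phi}(z;y_1,\dots,y_q)$. The map may depend on $N,d,i,\phi,q$, but not otherwise on the network.

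**(A2)** Each map is symmetric in $y_1,\dots,y_q$. For all $s\in\mathbb R$ and $v\in\mathbb R^2$,
$$T_{i,\phi}(sz+\phi^\top v;\,sy_1+v,\dots,sy_q+v)=s\,T_{i,\phi}(z;y_1,\dots,y_q)+v .$$

**(A3)** For every graph in $\mathbb G(N,d)$ and every static instance, the estimates converge. When $z=0$, the steady-state equations
$$x_i=T_{i,\phi_i}\big(z_i;(x_j)_{j:\,a_{ij}>0}\big),\qquad i=1,\dots,N,\tag{5}$$
have only the solution $x=0$.

Condition (A2) says that the steady state favors no neighbor and does not depend on the origin or the signed unit of the parameter space. Condition (A3) excludes spurious steady states. No continuity or boundedness in $\phi$ is assumed.

Protocol (1) is local. By Lemma 1, the coefficient of $\hat\theta_{iu}$ in its node dynamics tends to the Hurwitz matrix $-\eta_{id}\Phi_i-q\eta_{iu}(I-\Phi_i)$. This gives
$$T_{i,\phi}=z\phi+(I-\phi\phi^\top)\frac{y_1+\dots+y_q}{q}.$$
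Condition (A3) follows from the stability of (4), proved in Step 1 of Section VIII-B. The class also contains the consensus + projection flow of [5] and consensus + innovations estimators with constant, locally chosen gains as in [7].

### B. Select Three Sensors

Consider a sensor with one neighbor, and put $K=T_{i,\phi}(1;0)$. Condition (A2) gives
$$T_{i,\phi}(z;y)=y+(z-\phi^\top y)K .$$
Set $k=K/(1+\|K\|)$. Then $x=T_{i,\phi}(z;y)$ holds exactly when, for some real $s$,
$$x-y=sk,\qquad z-\phi^\top y=s(1-\|k\|).\tag{6}$$
Call $k$ the *normalized gain* of the pair $(i,\phi)$. Note that $\|k\|<1$.

**Lemma 3.** *Let $N\ge12$, let $m\ge1$ be an integer, and put $\delta=\pi/(12m)$. For every local protocol there are distinct nodes $a,b,c$, unit regressors $\phi_a,\phi_b,\phi_c$, and a sign $\sigma$ with the following properties.*

1. *$\|\phi_a-\sigma\phi_b\|\le\delta$, and $\phi_a,\phi_c$ span lines at angle at least $\pi/4$.*
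2. *Every relation $t_ak_a+t_bk_b+t_ck_c=0$ among their normalized gains satisfies $\max\{|t_a|,|t_b|\}\le|t_c|/\sin\delta$.*

The proof is in Section VIII-C. The lemma provides two nearly identical sensors whose corrections cannot cancel unless the third sensor contributes.

### C. The Optimal Worst-Case Loss

**Theorem 2.** *Let $d\ge2$ and $N\ge d+10$, and take any local protocol for $\mathbb G(N,d)$. If $d\ge3$, assume also that its maps $T_{i,\phi}$ are linear. Then there are a graph in $\mathbb G(N,d)$ and a static instance with $n=2$, exactly three sensors, $\kappa<3$ and $\bar e=1$ such that*
$$E\ge\tfrac38\,d^{(N-d-1)/2}.$$
*On the other hand, protocol (1) has loss at most $32\,d^{(N-1)/2}$ on every graph in $\mathbb G(N,d)$.*

*In particular, for $N\ge12$, the smallest worst-case loss of a local protocol on $\mathbb G(N,2)$ lies between $2^{N/2}/23$ and $23\cdot2^{N/2}$.*

The proof is in Section VIII-D.

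**Remark 2.** Without a degree restriction, take $d=\lceil N/\log N\rceil$ in the lower bound and $d=N-1$ in the upper bound. The optimal worst-case loss of local protocols with linear maps on unit-weight digraphs is then $N^{(1/2+o(1))N}$.

**Remark 3.** Theorem 2 concerns bounded noise, and uses constant sensor biases. It does not cover protocols that know the graph, distinguish among their neighbors, use a prior noise scale or vanishing gains, or permanently store information conveyed by transients.

## V. Distributed Parameter Learning with One Additional Scalar

Keep the local stage of [1], and let each node transmit a scalar $r_i\ge0$ together with $\hat\theta_i$. This scalar is the width of a dead zone, on which the nodes also seek agreement. Define
$$\rho_i=P_i(\hat\theta_i-\hat\theta_{id}),\qquad s_i=\max\{\|\rho_i\|-r_i,0\},\qquad n_i=\rho_i/\|\rho_i\|,$$
with $n_i=0$ when $\rho_i=0$. For gains $\eta,\mu>0$, replace (1) by
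$$
\begin{aligned}
\dot{\hat\theta}_i&=-\eta(L\hat\theta)_i-\eta s_iP_in_i,\\
\dot r_i&=-\eta(Lr)_i+\eta s_i-\mu r_i,\qquad r_i(0)\ge0 .
\end{aligned}\tag{7}
$$

**Theorem 3.** *On any strongly connected weighted digraph, suppose that $\eta\ge3\mu C$. Then, for every instance, algorithm (7) satisfies*
$$E\le3\kappa\bar e .$$
*The constant $3$ can be replaced by $2+o(1)$ as $\eta/(\mu C)\to\infty$. In the noise-free case, every $\hat\theta_i$ converges exponentially to $\theta$.*

The proof is in Section VIII-E.

**Remark 4.** The design requires neither $\kappa$ nor the noise level. On $\mathbb G(N,2)$, Lemma 2(e) permits $\eta/\mu=96\cdot2^N$. This means a large gain or a slow leakage, but both are also available to the protocols of Theorem 2. With $\eta=3\mu C$, the contraction time obtained in the proof has order $\kappa^2C/\eta$. The same order is obtained for (4) with $\lambda_i=\eta$.

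## VI. Applications to Specific Networks

### A. Application 1: Standard Topologies

For unit weights, Theorem 1 and elementary resistance calculations give the following orders.

| Graph | $C$ | Loss of (1) |
|---|---|---|
| Complete graph | $2(N-1)$ | $\Theta(N^{1/2})$ |
| Directed or undirected ring, $N$ even | $N^2/2$ | $\Theta(N)$ |
| Clique on $N/2$ nodes with a pendant path on $N/2$ nodes | $\Theta(N^3)$ | $\Theta(N^{3/2})$ |

### B. Application 2: Two Nearly Identical Sensors

Take sensors $a,b,c$ and relays $u_1,\dots,u_h$, where $h=N-3$, and write $u_{h+1}=c$. Let $a$ listen to $b$, let $b$ listen to $u_1$, and let $c$ listen to $a$. Each relay $u_j$ listens to $u_{j+1}$ and $a$. Use unit weights, $\theta=0$, and
$$\phi_a=(\sin\omega,\cos\omega)^\top,\quad\phi_b=(0,1)^\top,\quad\phi_c=(1,0)^\top,\quad(\varepsilon_a,\varepsilon_b,\varepsilon_c)=(1,-1,0).$$
Then $\kappa\le\sqrt2$ for every $\omega$.

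Put $p=2^{-h}$, and let $X$ be the first coordinate of the limit of $\hat\theta_a$ under (1). The first coordinates at $c$ and $b$ are $0$ and $(1-p)X$, respectively. The equation at $a$ then gives
$$X=\frac{\sin\omega\,(1+\cos\omega)}{\sin^2\omega+p\cos^2\omega}.$$

**Numerical Example of Application 2.** Let $N=23$. For $\omega=0$, the network error is $1$. For $\tan\omega=2^{-10}$, a misalignment of about $0.056^\circ$, it exceeds $1024$. Algorithm (7), tuned as in Theorem 3, has error below $4.3$ in both cases.

## VII. Conclusion

Optimal local estimates need not produce an accurate network estimate. The protocol of [1] loses a factor of order $\sqrt C$ under worst-case bounded noise. On unit-weight digraphs of in-degree at most two, this factor can have order $2^{N/2}$, and no protocol satisfying Definition 2 achieves a smaller worst-case order. A shared dead-zone width with a large gain ratio restores centralized accuracy up to a constant. It remains open whether a linear protocol with a bounded number of additional scalars can do the same.

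## VIII. Appendix

### A. Proof of Lemma 2

(a) Expanding the squares gives
$$2x_i^\top(Lx)_i=(Lm)_i+\sum\nolimits_jw_{ij}\|x_i-x_j\|^2 .$$
This proves the inequality. Summing with weights $\xi_i$ proves the identity.

(b) Apply the definition of $C$ to each coordinate of $x$. For the second claim, the indicator of node $i$ has $D=\xi_i$.

(c) By (a), $D(g)\le\max_ig_i$. By (b), $(\max_ig_i)^2\le CD(g)$.

(d) Let $y(t)=\mathrm e^{-tL}m$. Its $\xi$-mean is constant. Its $\xi$-variance is initially at most $\|m\|_\infty^2/4$ and has derivative $-2D(y)$. Since $\mathrm e^{-tL}$ is stochastic, the oscillation $o(t)=\max_iy_i-\min_iy_i$ is nonincreasing. Therefore
$$t\,o(t)^2\le C\int_0^tD(y)\,\mathrm d\tau\le C\|m\|_\infty^2/8 .$$
The claim follows from $0\le y_i\le\xi^\top m+o(t)$.

(e) Consider walks that step from $i$ to $j$ when $w_{ij}>0$. Along such a step, $w_{ij}\ge1/d$ and $\xi_j\ge\xi_i/d$. Let $i_0$ maximize $\xi$, and let $i_0,\dots,i_h$ be a shortest path to any given node, so that $h\le N-1$.

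Every entry of $\xi$ is at most $d^k\xi_{i_k}$. Now number the nodes $0,\dots,N-1$ by increasing distance to $i_k$. Node number $l$ has distance at most $l$, so its entry is also at most $d^l\xi_{i_k}$. Summing the entries yields
$$1/\xi_{i_k}\le\sum_{l=0}^{N-1}d^{\min\{l,k\}}\le(N-k+1)d^k .$$
The Cauchy–Schwarz inequality along the path gives
$$(f_{i_0}-f_{i_h})^2\le D(f)\sum_{k=0}^{N-2}2(N-k+1)d^{k+1}\le2d^{N-1}D(f)\sum_{l\ge0}\frac{l+3}{2^l}=16d^{N-1}D(f).$$
The triangle inequality through $i_0$ completes the proof. ∎

### B. Proof of Theorem 1

By Lemma 1, it suffices to study (4). Put $m_i=\|v_i\|^2$ and $\bar\tau=\sum_i\xi_i/\lambda_i$. Since $e_i\perp v_i$ and $2v_i^\top x_j\le m_i+m_j+\|e_j\|^2$,
$$\dot m_i=-2\lambda_iv_i^\top(Lx)_i\le-\lambda_i(Lm)_i+\lambda_i\|e\|_\infty^2 .\tag{8}$$

**Step 1: Bound the free response.** The argument is an energy estimate in the style of Nash [19]. Let $e\equiv0$, with arbitrary $v_i(0)\in\operatorname{Ker}\Phi_i$. By (8), $\|v\|_\infty$ is nonincreasing. Since $\Phi_jv_i=\Phi_j(v_i-v_j)$, inequality (2) and Lemma 2(b) give
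$$\|v\|_\infty^2\le\kappa^2CD(v).$$
By Lemma 2(a), the derivative of $\sum_i\xi_im_i/\lambda_i$ is $-2D(v)$. Hence
$$t\|v(t)\|_\infty^2\le\kappa^2C\int_0^tD(v)\,\mathrm d\tau\le\tfrac12\kappa^2C\bar\tau\,\|v(0)\|_\infty^2 .$$
The free response therefore shrinks by at least one half in time $t_*=2\kappa^2C\bar\tau$. In particular, (4) is exponentially stable.

**Step 2: Bound the forced response.** Let $v(0)=0$ and $\|e(t)\|_\infty\le\nu$. The equations
$$(Lg)_i=1-\frac1{\bar\tau\lambda_i}$$
are solvable, because the right-hand side has zero $\xi$-mean. Choose the solution with $\min_ig_i=0$. Lemma 2(c) gives $g_i\le C$.

The functions $\bar m_i(t)=\nu^2(t/\bar\tau+g_i)$ satisfy $\dot{\bar m}_i=-\lambda_i(L\bar m)_i+\lambda_i\nu^2$ and $\bar m(0)\ge m(0)$. The matrix $-\operatorname{diag}(\lambda_i)L$ has nonnegative off-diagonal entries, so comparison with (8) gives $m\le\bar m$. Thus
$$\|v(t_*)\|_\infty^2\le\nu^2(2\kappa^2C+C)\le3\kappa^2C\nu^2 .$$

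**Step 3: Prove the upper bound.** Fix $\nu>\bar e$. By superposition and time invariance, for all large $t$,
$$\|v(t+t_*)\|_\infty\le\tfrac12\|v(t)\|_\infty+\kappa\nu\sqrt{3C}.$$
The trajectory is bounded, so $\limsup_t\|v\|_\infty^2\le12\kappa^2C\nu^2$. Orthogonality gives $E^2\le(12\kappa^2C+1)\nu^2\le16\kappa^2C\nu^2$. Let $\nu\downarrow\bar e$.

**Step 4: Construct the instances for the lower bound.** Take $n=2$ and $\theta=0$.

If $C<36$, let $\phi_1=(1,0)^\top$, let all other regressors be $(0,1)^\top$, and let every $\varepsilon_i=1$. These are the noise-free data of the parameter $(1,1)^\top$. Hence $E=\kappa=\sqrt2>\sqrt C/5$.

Suppose now that $C\ge36$, and put $h=\pi/(2\sqrt C)\le\pi/12$. By the definition of $C$, there are nodes $a,b$ and $f\in\mathbb R^N$ with
$$f_a=0,\qquad f_b=\pi/2,\qquad D(f)=h^2 .$$
Let $s=\arctan h$. For each $\sigma\in\{-1,1\}^N$, define
$$\psi_i=f_i+s\sigma_i,\qquad\phi_i=(\cos\psi_i,\sin\psi_i)^\top,\qquad\varepsilon_i=\sigma_i .$$
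Since $\psi_b-\psi_a\in[\pi/3,2\pi/3]$, inequality (3) gives $\kappa\le2$.

**Step 5: Average over the signs.** By Step 1, system (4) converges, and its limit does not depend on the gains. Write the limit as
$$x_i=\sigma_i\phi_i+b_i(-\sin\psi_i,\cos\psi_i)^\top .$$
The equilibrium equations are
$$b_i=\sum\nolimits_jw_{ij}\big[b_j\cos(\psi_j-\psi_i)+\sigma_j\sin(\psi_j-\psi_i)\big].$$
Multiply by $\xi_i$, sum, and use $\sum_i\xi_iw_{ij}=\xi_j$ to obtain
$$\sum_{i,j}\xi_iw_{ij}\,b_j\big[1-\cos(\psi_j-\psi_i)\big]=\sum_{i,j}\xi_iw_{ij}\,\sigma_j\sin(\psi_j-\psi_i).\tag{9}$$

Let $G$ be the maximum of $|b_j|$ over all $j$ and $\sigma$. For independent uniform signs and $i\ne j$,
$$
\begin{aligned}
\mathbb E\cos(\psi_j-\psi_i)&=\cos(f_j-f_i)\cos^2s,\\
\mathbb E\big[\sigma_j\sin(\psi_j-\psi_i)\big]&=\cos(f_j-f_i)\sin s\cos s .
\end{aligned}
$$
Put $\gamma=\sum_{i,j}\xi_iw_{ij}\cos(f_j-f_i)$, so that $1-h^2\le\gamma\le1$. Bound $b_j$ by $G$ in (9) and take expectations. This gives $G(1-\gamma\cos^2s)\ge\gamma\sin s\cos s$, and therefore
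$$G\ge\frac{\gamma h}{1+h^2-\gamma}\ge\frac{1-h^2}{2h}=\frac{(1-h^2)\sqrt C}{\pi}\ge\frac{\sqrt C}5 .$$
A sign vector attaining $G$ provides the required instance. ∎

### C. Proof of Lemma 3

**Step 1: Prove that independent regressors at distinct nodes have independent gains.** Give nodes $i\ne j$ linearly independent unit regressors $\phi,\phi'$, with normalized gains $k,k'$. Place them on a directed ring in which all other nodes are relays. By (A2), a relay with one neighbor copies that neighbor in steady state. Thus $i$ receives $x_j$, and $j$ receives $x_i$.

Suppose that $sk+s'k'=0$ with $(s,s')\ne0$. Independence of the regressors allows a choice of $x_j$ with
$$\phi^\top x_j=-s(1-\|k\|),\qquad\phi'^\top(x_j+sk)=-s'(1-\|k'\|).$$
Put $x_i=x_j+sk$. Then (6) holds at both sensors with $z=0$. The vectors $x_i,x_j$ are not both zero, which contradicts (A3).

**Step 2: Go around the circle of regressor lines.** For $l=0,\dots,12m-1$, assign the regressor $\phi^{(l)}=(\cos l\delta,\sin l\delta)^\top$ to the node
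$$i(l)=1+2\lfloor l/(2m)\rfloor+(l\bmod2)\in\{1,\dots,12\}.$$
Let $k^{(l)}$ be the normalized gain of this pair. Indices are read cyclically.

Consecutive indices have different nodes, and their regressors are within distance $\delta$ up to sign. Indices at cyclic distance at least $2m$ also have different nodes. By Step 1, every $k^{(l)}$ is nonzero, and $k^{(0)},k^{(4m)},k^{(8m)}$ span three distinct lines.

Any three distinct lines through the origin of $\mathbb R^2$ can be mapped to any other three by an invertible matrix. Choose such a matrix $S$ so that $Sk^{(0)},Sk^{(4m)},Sk^{(8m)}$ span lines at pairwise angles $\pi/3$.

By the triangle inequality, each of the ranges $[0,4m)$, $[4m,8m)$ and $[8m,12m)$ contains an index $l$ for which $Sk^{(l)}$ and $Sk^{(l+1)}$ span lines at angle at least $(\pi/3)/(4m)=\delta$. Fix one such index in each range.

**Step 3: Choose the triple.** The three cyclic gaps between these indices sum to $12m$, and each is less than $8m$. The largest gap therefore joins two indices $l,l'$ at cyclic distance at least $4m$.

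Each member of $\{l,l+1\}$ is then at cyclic distance at least $4m-1\ge3m$ from each member of $\{l',l'+1\}$. Two such members have different nodes, and their regressors span lines at angle at least $\pi/4$.

Among these four indices, take one that minimizes $\|Sk^{(\cdot)}\|$, and use its node and regressor as $c,\phi_c$. Use the pair that does not contain it as $a,b$. Property 1 follows.

For Property 2, apply $S$ to the relation and take the determinant with $Sk_b$:
$$|t_a|\,\|Sk_a\|\|Sk_b\|\sin\delta\le|t_a\det(Sk_a,Sk_b)|=|t_c\det(Sk_c,Sk_b)|\le|t_c|\,\|Sk_c\|\|Sk_b\| .$$
Since $\|Sk_c\|\le\|Sk_a\|$, this bounds $|t_a|$. Interchanging $a$ and $b$ bounds $|t_b|$. ∎

### D. Proof of Theorem 2

**Step 1: Prove that relays average.** A relay with one neighbor copies it. For a relay with two neighbors, apply (A2) with $s=-1$ and $v=y_1+y_2$:
$$T(0;y_2,y_1)=y_1+y_2-T(0;y_1,y_2).$$
Symmetry gives $T(0;y_1,y_2)=(y_1+y_2)/2$. If $d\ge3$, linearity and symmetry give $T(0;y_1,\dots,y_q)=A\sum_jy_j$ for a matrix $A$, and (A2) forces $A=I/q$.

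**Step 2: Construct the network.** Put
$$h=N-d-1,\qquad p=d^{-h}\le2^{-9},\qquad m=\Big\lfloor\frac{\pi}{24\sqrt p}\Big\rfloor\ge2 .$$
Then $\delta=\pi/(12m)$ satisfies $2\sqrt p\le\delta\le3\sqrt p$ and $\sin\delta\ge0.99\,\delta$.

Take the sensors $a,b,c$ and the sign $\sigma$ from Lemma 3. By (3), $\kappa\le1/\sin(\pi/8)<3$. Set
$$\theta=0,\qquad(\varepsilon_a,\varepsilon_b,\varepsilon_c)=(1,-\sigma,0).$$

The remaining nodes are relays. Call $d-2$ of them *copies*, call the others $u_1,\dots,u_h$, and write $u_{h+1}=c$. Connect the nodes as follows.

- Node $a$ listens only to $b$, and $b$ listens only to $u_1$.
- Node $c$ and each copy listen only to $a$.
- For $j\le h$, node $u_j$ listens to $u_{j+1}$, to $a$, and to all copies.

This graph belongs to $\mathbb G(N,d)$.

**Step 3: Balance the corrections.** By (A1) and (A3), the estimates converge to a solution $x$ of (5), and $E=\|x\|_\infty$. Step 1 gives $x_{u_j}-x_a=(x_{u_{j+1}}-x_a)/d$. Hence
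$$x_{u_1}-x_a=p(x_c-x_a).$$
Let $s_a,s_b,s_c$ be the scalars in (6) at the three sensors, so that
$$x_a-x_b=s_ak_a,\qquad x_b-x_{u_1}=s_bk_b,\qquad x_c-x_a=s_ck_c .$$
Together, these equations imply
$$s_ak_a+s_bk_b+ps_ck_c=0 .$$
By (6), $|s_c|=\|x_c-x_a\|+|\phi_c^\top x_a|\le3E$. Lemma 3 now yields
$$|s_a|+|s_b|\le\frac{6pE}{\sin\delta}.\tag{10}$$

**Step 4: Complete the proof.** Equation (6) at $a$ and at $b$ gives
$$\phi_a^\top x_b-1=-s_a(1-\|k_a\|),\qquad\phi_b^\top x_b+\sigma=s_b\phi_b^\top k_b-s_b(1-\|k_b\|).$$
Thus $\phi_a^\top x_b\ge1-|s_a|$ and $\sigma\phi_b^\top x_b\le-1+|s_b|$. Subtracting and using (10),
$$2\le\|\phi_a-\sigma\phi_b\|E+|s_a|+|s_b|\le\Big(\delta+\frac{6.1\,p}{\delta}\Big)E\le\frac{16}3\sqrt p\,E .$$
The last inequality holds because $t+6.1/t\le5.05$ on $[2,3]$. Therefore $E\ge3/(8\sqrt p)$, as claimed.

The upper bound follows from Theorem 1 and Lemma 2(e). For $d=2$, the resulting bounds on the loss are $2^{(N-3)/2}/8$ and $32\cdot2^{(N-1)/2}$. The final assertion follows from $16\sqrt2<23$. ∎

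### E. Proof of Theorem 3

**Step 1: Derive a dissipation inequality.** The set $r\ge0$ is forward invariant. On this set, $s_in_i$ equals $\rho_i$ minus its projection onto the ball of radius $r_i$. The vector field is therefore globally Lipschitz in the state, and solutions exist for all time.

Put $x_i=\hat\theta_i-\theta$ and $\tilde e_i=P_i(\hat\theta_{id}-\theta)$, so that $P_ix_i=\rho_i+\tilde e_i$. By Lemma 1, $\tilde e_i-e_i$ decays exponentially. Fix $\nu>\bar e$ and $\kappa'>\kappa$. For all sufficiently large $t$,
$$\|\tilde e(t)\|_\infty\le\nu,\qquad\|v\|\le\kappa'\max_j\|P_j(t)v\|\quad\forall v\in\mathbb R^n.\tag{11}$$

Let $\zeta_i=(x_i,r_i-\nu)\in\mathbb R^{n+1}$ and $m_i=\|\zeta_i\|^2$. If $s_i>0$, then
$$n_i^\top P_ix_i-(r_i-\nu)\ge\|\rho_i\|-r_i=s_i .$$
Consequently, (7) gives
$$\tfrac12\dot m_i\le-\eta\,\zeta_i^\top(L\zeta)_i-\eta s_i^2-\mu r_i(r_i-\nu).\tag{12}$$

**Step 2: Bound the weighted mean square error.** Define
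$$M=\frac{\eta}{3\mu C}\ge1,\qquad V=\xi^\top m,\qquad\bar r=\xi^\top r,\qquad u=\sqrt{3C\Big(D(\zeta)+\sum\nolimits_i\xi_is_i^2\Big)} .$$
Sum (12) with weights $\xi_i$. Lemma 2(a) and Jensen's inequality give
$$\dot V\le-2\mu H,\qquad H=Mu^2+\bar r^2-\nu\bar r .$$

By Lemma 2(b) and the Cauchy–Schwarz inequality, $\|x_i-x_j\|+|r_j-\bar r|+s_j\le u$. Since $\|P_j\|\le1$,
$$\|P_jx_i\|\le\|x_i-x_j\|+\|\rho_j\|+\nu\le u+\bar r+\nu .$$
Apply (11), and note that the $\xi$-variance of $r$ is at most $u^2$. With $B=4+2/M$, this gives
$$
\begin{aligned}
V/\kappa'^2&\le(u+\bar r+\nu)^2+(\bar r-\nu)^2+u^2\\
&\le\Big(2+\frac1M\Big)(\bar r^2+\nu^2)+(2+2M)u^2\\
&\le B(H+\nu^2).
\end{aligned}
$$
The second line uses $(u+y)^2\le(1+2M)u^2+(1+\frac1{2M})y^2$. The third uses $\bar r^2+\nu^2\le2(\bar r^2-\nu\bar r+\nu^2)$. It follows that
$$\dot V\le-\frac{2\mu}{B\kappa'^2}V+2\mu\nu^2 .\tag{13}$$
Hence the trajectory is bounded, and $\limsup_tV\le B\kappa'^2\nu^2$.

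**Step 3: Pass to every node.** Dividing the last estimate by $\xi_i$ would lose a factor that can be exponential in $N$. Instead, use (12) and Lemma 2(a) to obtain
$$\dot m\le-\eta Lm+\tfrac12\mu\nu^2\mathbf 1 .$$
For $b\in(0,1)$, set $\Delta=C/(8b^2\eta)$. Comparison and Lemma 2(d) give
$$\|m(t+\Delta)\|_\infty\le V(t)+b\|m(t)\|_\infty+\frac{\nu^2}{48b^2M}.$$
Take upper limits, use $\|x_i\|^2\le m_i$, and let $\nu\downarrow\bar e$ and $\kappa'\downarrow\kappa$. Since $\kappa\ge1$,
$$E^2\le\frac{4+2/M+1/(48b^2M)}{1-b}\,\kappa^2\bar e^2 .$$
For $b=1/4$, the fraction is at most $76/9<9$. For $b=M^{-1/3}$, it tends to $4$ as $M\to\infty$.

**Step 4: Treat the noise-free case.** By Lemma 1, $\|\tilde e(t)\|_\infty\le c_1\mathrm e^{-c_2t}$ for some $c_1,c_2>0$. For large $t$, inequality (13) holds on $[t/2,t]$ with the constant $\nu=c_1\mathrm e^{-c_2t/2}$. The corresponding values $V(t/2)$ are bounded uniformly in $t$, because the trajectory is bounded. Thus
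$$\sum\nolimits_i\xi_i\|x_i(t)\|^2\le\mathrm e^{-\mu t/(B\kappa'^2)}V(t/2)+B\kappa'^2c_1^2\mathrm e^{-c_2t},$$
which proves exponential convergence. ∎
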